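# The Cumulants of Large Order for the Chi-square Statistic

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the $k$th cumulant of Pearson's statistic for $n$ observations in $N\to\infty$ equiprobable cells, with $n/N$ bounded away from zero. It is compared with the cumulant of the corresponding sum of independent Poisson terms. Among orders $2\le k=o(n)$, the two are equivalent exactly when $k=o((n/N)^{1/3})$. In dense models their ratio then falls to a plateau at $1/e$, and later tends to zero. We find the exact asymptotics beyond the threshold. We also show that the first negative cumulant has order $(1+o(1))\,n\log_2N$, and we describe the subsequent signs on this scale.

**MSC (2020):** 62E20, 60F10, 60C05, 05A16

**Key words and phrases.** Chi-square statistic, cumulants, multinomial distribution, Poissonization, saddle point method.

**1. Introduction.** Throw $n$ particles independently into $N$ equiprobable cells, and let $\eta_m$ be the number in cell $m$. Put $\lambda=n/N$, let $\xi_1,\dots,\xi_N$ be independent Poisson variables with mean $\lambda$, and set

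$$\chi_N^2=\sum_{m=1}^N\frac{(\eta_m-\lambda)^2}{\lambda},\qquad T_N=\sum_{m=1}^N\frac{(\xi_m-\lambda)^2}{\lambda}.$$

Write $\mathcal C_k$ for the cumulant of order $k$. Mirakhmedov (2016, Main Lemma and Eq. (3.25)) bases his large deviation theorem for $\chi_N^2$ on the relation

$$\mathcal C_k(\chi_N^2)=\mathcal C_k(T_N)(1+o(1)),\tag{1.1}$$

which he asserts for $3\le k=o(\min(N^{1/2},n^{1/3}))$. The same reduction is Proposition 5.1 of Mirakhmedov (2022).

We ask for which orders (1.1) is true, and what replaces it afterwards. All cumulants of $T_N$ are positive, so we also ask how long the two sides have the same sign. The answers involve very different scales, $\lambda^{1/3}$ and $n\log_2N$. In particular, (1.1) can fail within the asserted range even when $\lambda\to\infty$.

Small fixed orders are classical. Haldane (1937) computed the first four moments of Pearson's statistic. Corrections due to the fixed sample size also appear in the Cramér series of Sirajdinov et al. (1989). For growing orders, work such as Schulte and Thäle (2023) and Isaev (2025) gives upper bounds on cumulants of general classes of statistics. Apart from the assertion (1.1), we know of no earlier asymptotic formula or result on signs for $\mathcal C_k(\chi_N^2)$ with growing $k$.

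Our proofs use the Hubbard–Stratonovich linearization of a square, connected diagrams, and the saddle point method of Hayman (1956). We treat logarithms of divergent series in the spirit of Bender (1975). The constant $1/e$ has a known counterpart in graph enumeration, where it comes from requiring a cubic kernel to have no loops; see Wright (1983), Kemkes et al. (2013) and Borinsky (2017). Such graph counts describe the limit $N\to\infty$ taken before $k\to\infty$. Here $k$ may be much larger than $N$, and the signed corrections in $1/N$ can change the answer by an unbounded factor. We control them by isolating one crowded cell. For the role of such a cell in the tail of $\chi_N^2$, see Huang and Meyn (2013).

Section 2 states the results and Section 3 proves them. Four auxiliary Assertions are in the Appendix. Throughout, $N\to\infty$ and $\lambda\ge\lambda_0$ for a fixed $\lambda_0>0$, with no upper restriction on $\lambda$. The letters $c,C$ denote positive constants, and $a\sim b$ means $a/b\to1$.

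## 2. Results

Put $p=1/N$, $\sigma^2=\lambda(1-p)$, $\rho_k=\mathcal C_k(\chi_N^2)/\mathcal C_k(T_N)$, and

$$q(x)=e^x-1-x,\qquad \varphi(x)=\frac{x(e^x-1)}{2q(x)},\qquad K(x)=n\ln(1-p+pe^x)-\lambda x .$$

For $x>0$ we have $\max(1,x/2)\le\varphi(x)\le1+x/2$.

**2.1. Comparison with the Poisson sum.**

**Theorem 2.1.** Let $k^3/\lambda\to\infty$ and $k=o(n)$, and let $x>0$ solve $xK'(x)=2k$. Then

$$\mathcal C_k(\chi_N^2)\sim N\left(\frac{q(x)}{e^x-1+xe^x}\right)^{1/2}\left(\frac{2k}{e\sigma x}\right)^{2k}e^{K(x)-\varphi(x)},\tag{2.1}$$

and

$$\ln\rho_k=-\varphi(x)-(1+o(1))\frac{\lambda}{2N}(e^x-1)q(x)+o(1).\tag{2.2}$$

Let $w_j$ be the sum of $1/|\mathrm{Aut}\,\Gamma|$ over connected cubic multigraphs $\Gamma$ with $2j$ vertices. Loops are allowed, and automorphisms act on half-edges. Let $w_j^*$ be the same sum over those without bridges. Thus $w_1=5/24$ and $w_1^*=1/12$.

**Theorem 2.2.** Let $2\le k=o(n)$.

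(i) $\rho_k\to1$ if and only if $k^3/\lambda\to0$.

(ii) If $\lambda\to\infty$ and $k^3/\lambda\to a\in[0,\infty)$, then

$$\rho_k\to\frac{1+2\sum_{j\ge1}w_j^*a^j/(3j-1)!}{1+2\sum_{j\ge1}w_ja^j/(3j-1)!}.$$

(iii) If $k^3/\lambda\to\infty$, $k=o(\lambda)$ and $k^3/(nN)\to a\in[0,\infty]$, then $\rho_k\to\exp(-1-\sqrt{a/2})$.

In particular, $\rho_k\to1/e$ throughout the range $\lambda^{1/3}\ll k\ll\min(\lambda,(nN)^{1/3})$.

**Corollary 2.1.** Relation (1.1) holds for all $3\le k=o(\min(N^{1/2},n^{1/3}))$ if and only if $N=O(n^{2/5})$.

**Remarks 2.1.** The boundary $n^{2/5}$ happens to be the order of the number of cells recommended by Mann and Wald (1942).

The argument in Mirakhmedov (2016) passes from equivalence of moments to equivalence of cumulants, and cancellation invalidates this step. However, the large deviation argument there needs only the bound $|\mathcal C_k(\chi_N^2)|\le NC^k(k!)^2$. In our setting this bound holds for all $k\le n$, by (3.8) below.

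**2.2. Signs of the cumulants.** Put $\theta_0=0$ and $\theta_j=1/\ln(1+1/j)$ for $j\ge1$.

**Theorem 2.3.** (i) Fix $\varepsilon>0$. For all large $N$,

$$\mathcal C_k(\chi_N^2)>0\qquad\text{for every }1\le k\le(1-\varepsilon)\,n\log_2N .$$

If also $k\ge\varepsilon n$, then $\mathcal C_k(\chi_N^2)\sim E(\chi_N^2-N+1)^k$.

(ii) Let $k/(n\ln N)\to\kappa\ge1/2$, where $\theta_{j-1}<\kappa<\theta_j$. Then

$$\mathcal C_k(\chi_N^2)=(-1)^{j-1}(jnN)^kN^{-jn}e^{o(k)}.$$

**Corollary 2.2.** $\min\{k:\mathcal C_k(\chi_N^2)<0\}\sim n\log_2N$.

**Remarks 2.2.** The first negative cumulant therefore has order asymptotic to the entropy of the sample in bits. We do not resolve the transitions at $\kappa=\theta_j$. Nor do we treat unequal probabilities, the case $\lambda\to0$, or the likelihood ratio statistic.

## 3. Proofs

Below, $\gamma,\gamma_0,\gamma_1,\dots$ are independent standard normal variables, $[x^j]F$ is a Taylor coefficient, and $D=x\,\partial/\partial x$. Expectations of formal power series are taken term by term. Put

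$$v(x)=q(x)-x^2/2,\qquad \Omega(x)=K(x)-\sigma^2x^2/2 .$$

For $d>0$ define $x_d>0$, $\tau_d$ and $a_d$ by

$$\lambda x_dq(x_d)=d,\qquad \tau_d=\frac{x_d}{q(x_d)}=\frac{\lambda x_d^2}{d},\qquad a_d=\Big(\frac d{e\lambda}\Big)^{d/2}\min_{x>0}\frac{e^{\lambda v(x)}}{x^d}.$$

The minimum is attained at $x_d$, and we set $a_0=1$. The elementary properties in Assertion 3 are used throughout.

Let $g^{(M)}$ be a centered Gaussian vector in $\mathbb R^M$ with covariances $\delta_{mm'}-1/M$. Set

$$V_\mu(z)=n\ln\Big(1+\frac\mu n\sum_mq(z_m)\Big)-\frac\mu2|z|^2=\mu\sum_mv(z_m)+\sum_{r\ge2}\frac{(-1/n)^{r-1}}r\Big(\mu\sum_mq(z_m)\Big)^r\tag{3.1}$$

and $\Psi_{M,\mu}(\tau)=\ln E\exp V_\mu(\sqrt{\tau/\lambda}\,g^{(M)})$. Define $\beta_l$ and $\beta_l^0$ by

$$\Psi_{N,\lambda}(\tau)=N\sum_{l\ge2}\beta_l\tau^l,\qquad \ln E\exp\{\lambda v(\sqrt{\tau/\lambda}\,\gamma)\}=\sum_{l\ge2}\beta_l^0\tau^l .$$

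The coordinates of $z=\sqrt{2t/\lambda}\,g^{(N)}$ sum to zero, so

$$Ee^{t\chi_N^2}=Ee^{\langle z,\eta\rangle}=E\Big(p\sum_me^{z_m}\Big)^n=Ee^{V_\lambda(z)+\lambda|z|^2/2}.$$

By Assertion 2, the logarithm of this series is $-\frac{N-1}2\ln(1-2t)+\Psi_{N,\lambda}\big(\frac{2t}{1-2t}\big)$. The same calculation applies to one Poisson summand. Hence

$$\frac{\mathcal C_k(\chi_N^2)}{N2^kk!}=\frac{1-p}{2k}+\sum_{l=2}^k\binom{k-1}{l-1}\beta_l,\qquad \frac{\mathcal C_k(T_N)}{N2^kk!}=\frac1{2k}+\sum_{l=2}^k\binom{k-1}{l-1}\beta_l^0 .\tag{3.2}$$

**Main Lemma.** Let $d=2l\to\infty$ and $d=o(n)$. Let $r\in(0,x_{2d})$ solve $D\Omega(r)=d$, and put $\omega=e^{2\pi\mathrm i/3}$. Then

$$\beta_l=\frac{(d-1)!!\;e^{\Omega(r)-\varphi(r)}}{(\sigma r)^d\sqrt{2\pi D^2\Omega(r)}}\Big(1+2\,\mathrm{Re}\big(\omega^le^{(\omega-1)lr/6}\big)+o(1)\Big).\tag{3.3}$$

The same holds for $\beta_l^0$ with $\sigma^2,\Omega,\varphi$ replaced by $\lambda,\lambda v,0$.

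Since $px_{2d}q(x_{2d})=2d/n$, the hypothesis gives

$$p(1+x_{2d})e^{x_{2d}}\to0.\tag{3.4}$$

Thus Assertion 4 applies on $(0,x_{2d}]$, and $r$ exists and is unique. The proof needs a diagram expansion and two lemmas.

By (3.1), $V_\mu$ is a combination of products of power sums $\sum_mz_m^j$. Represent a power sum by a vertex with $j$ half-edges, and a product by a *group* of vertices. Here $j\ge3$ if the vertex is alone in its group, and $j\ge2$ otherwise.

By Assertion 1, $\Psi_{M,\mu}$ is a sum over *labelled graphs*. Each consists of a list of groups, a pairing of the half-edges that connects all groups, and a label in $\{1,\dots,M\}$ on every vertex. An edge with labels $m,m'$ contributes $(\tau/\lambda)(\delta_{mm'}-1/M)$.

Expand each such factor. Call the edge *solid* if $\delta_{mm'}$ is chosen and *dashed* otherwise. Labels must be constant on each component formed by the solid edges. Summing over them gives a sum over *diagrams* $\Gamma$, with weights

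$$w(\Gamma)(\tau/\lambda)^l\mu^\alpha(-1/M)^f(-1/n)^hM^b.\tag{3.5}$$

Here $\Gamma$ has $l$ edges, of which $f$ are dashed, $\alpha$ vertices in $\alpha-h$ groups, and $b$ solid components. The number $w(\Gamma)>0$ depends only on $\Gamma$. We have $\alpha,f,b\le l$, and connectedness gives $b\le f+h+1$. Therefore

$$\beta_l=\sum_\Gamma(-1)^{f+h}W(\Gamma,N),\qquad W(\Gamma,M)=w(\Gamma)\lambda^{\alpha-h-l}M^{b-f-h-1},\tag{3.6}$$

where $W(\Gamma,M)$ is non-increasing in $M$.

Put $\beta_l^+=\sum_\Gamma W(\Gamma,N)$. The diagrams with $f=h=0$ give $\beta_l^0$, so $0\le\beta_l^0\le\beta_l^+$.

**Lemma 3.1.** Let $d=2l$.

(a) If $N\ge32(1+q(x_d))$, then $\beta_l^+\le C^da_d$, where $C$ depends only on $\lambda_0$.

(b) Fix $\varepsilon\in(0,1)$, and let $d\to\infty$, $d=o(n)$. The diagrams whose solid components all have fewer than $(1-\varepsilon)d$ half-edges contribute $O(a_de^{-cd})$ to $\beta_l^+$.

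**Proof.** Take $Q\ge32$ such that $M=\lceil Q(1+q(x_d))\rceil\le N$. By monotonicity we may replace $W(\Gamma,N)$ by $W(\Gamma,M)$.

Let $V^+$ be the last series in (3.1) in $M$ variables, with $\mu=\lambda$ and with $-1/n$ replaced by $1/(\lambda M)$. Let $P$ be the homogeneous part of degree $d$ of $e^{V^+}$, and put $g_m^+=\gamma_m+\gamma_0/\sqrt M$. The diagram expansion of $\lambda^{-l}EP(g^+)$ has non-negative terms. Its connected terms are the numbers $MW(\Gamma,M)$.

Suppose $y\ge0$, $\|y\|_3\le B$ and $\|y\|_2\le4B$. For $z=x_dy/B$ we have $\sum v(z_m)\le v(x_d)$ and $\sum q(z_m)\le16q(x_d)\le M/2$. Since $q(x)/(1+q(x))\le x$,

$$V^+(z)\le\lambda v(x_d)+256\lambda q(x_d)^2/M\le\lambda v(x_d)+256d/Q .$$

All coefficients of $e^{V^+}$ are non-negative, so

$$P(y)\le B^dx_d^{-d}\exp\{\lambda v(x_d)+256d/Q\}.\tag{3.7}$$

Write $(\gamma_0,\dots,\gamma_M)=\zeta\,(u_0,\dots,u_M)$ with $\zeta\ge0$ and $|u|=1$, and put $y_m=|u_m+u_0/\sqrt M|$. Then

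$$|P(g^+)|\le\zeta^dP(y),\qquad \|y\|_2\le\sqrt2,\qquad \|y\|_3\le\|(u_1,\dots,u_M)\|_3+M^{-1/6}.$$

For $0<s<1$, the inequality $\zeta^d\le(d/(es))^{d/2}e^{s\zeta^2/2}$ gives

$$E\zeta^d\le(d/e)^{d/2}s^{-d/2}(1-s)^{-(M+1)/2}.$$

Taking $Q=32$, $B=2$ and $s=1/2$ proves (a), because $M\le Cd$.

For (b), let $Q\to\infty$ so slowly that $M\le N$ and $M=o(d)$. Then $E\zeta^d\le(d/e)^{d/2}e^{o(d)}$.

Take a diagram of the stated kind and label its solid components independently and uniformly. If $d_m$ half-edges receive label $m$, then $E\sum d_m^2\le(1-\varepsilon+1/M)d^2$. By Markov's inequality, $\max d_m\le(1-\varepsilon/4)d$ with probability at least $\varepsilon/4$ for large $M$. At the cost of a factor $4/\varepsilon$, we may thus replace $P$ by its part $P^*$ in which all exponents are at most $(1-\varepsilon/4)d$.

Fix a small $\delta>0$. If $\max_{m\ge1}|u_m|\le1-\delta$, apply (3.7) with $B=(1-\delta)^{1/3}+o(1)$. Otherwise, say $|u_1|>1-\delta$, and use

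$$P^*(y)\le2^{-\varepsilon d/4}P(y_1,2y_2,\dots,2y_M).$$

Now (3.7) applies with $B=(1+8(2\delta)^{3/2})^{1/3}+o(1)$. For small enough $\delta$, both cases give $P^*(y)\le x_d^{-d}e^{\lambda v(x_d)-cd}$. This proves (b). ∎

For $l\le k$ we have $a_{2l}\le\tau_{2k}^{-l}$. Hence (3.2) and part (a) give

$$|\mathcal C_k(\chi_N^2)|\le N2^kk!\,(1+C/\tau_{2k})^k\qquad\text{if }N\ge32(1+q(x_{2k})).\tag{3.8}$$

Note that $1/\tau_{2k}\le1+q(x_{2k})\le Ck$.

Now assume the hypotheses of the Main Lemma. Fix $\varepsilon\in(0,1/6]$, put $J=\lfloor\varepsilon l\rfloor$, and let $\Psi^J$ be $\Psi$ truncated at degree $J$. With $y=1-(1-p+pe^x)^{-1}$, define

$$R(x,\tau)=(1+y\tau)^{-(N-2)/2}\exp\Big\{\Psi^J_{N-1,\lambda(1-y)}\Big(\frac\tau{1+y\tau}\Big)-\Psi^J_{N-1,\lambda}(\tau)\Big\},$$

$$F(s,\tau)=\sum_{i\ge0}f_i(\tau)s^i,\qquad f_i(\tau)=\sigma^{-2i}E\gamma^{2i}\cdot[x^{2i}]\,e^{\Omega(x)}R(x,\tau).$$

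In particular $f_0=1$. A quantity of size $O(a_de^{-cd})$ will be called *negligible*.

**Lemma 3.2.** Up to a negligible error, $\beta_l=\sum_{j=0}^J[s^{l-j}\tau^j]\ln F(s,\tau)$.

**Proof.** Let $G_{mm'}=\delta_{mm'}-p$. For each cell $i$ write $G=U^i+G^i$, where $U^i_{mm'}=G_{im}G_{im'}/(1-p)$. The matrix $G^i$ vanishes in row and column $i$, and its other entries are $\delta_{mm'}-1/(N-1)$. For $N\ge4$,

$$|U^i_{mm'}|+|G^i_{mm'}|\le(1+3p)(\delta_{mm'}+p),\qquad \sum_i|U^i_{mm'}|\le4(\delta_{mm'}+p).$$

Let $u$ be the contribution of a labelled graph with $l$ edges to $N\beta_l$. Let $u^+$ be its contribution to $N\beta_l^+$, in which signs are removed and edges have factors $\delta_{mm'}+p$. Expand every edge factor of $u$ as $U^i+G^i$, and let $u_i$ collect the terms with at most $J$ factors $G^i$. We compare $u$ with $\sum_iu_i$.

Every term of $u_i$ has a factor $U^i$. Therefore $\sum_i|u_i|\le4l(1+3p)^lu^+=e^{o(d)}u^+$. By Lemma 3.1(b), graphs in which no label carries at least $(1-\varepsilon)d$ half-edges contribute $O(Na_de^{-cd})$ to the sum of $|u-\sum_iu_i|$.

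Suppose instead that label $i$ carries at least $(1-\varepsilon)d$ half-edges. At most $J$ edges avoid it, so $u_i=u$. Also, at least $(1-2\varepsilon)l$ edges have both labels equal to $i$. For $i'\ne i$, every term of $u_{i'}$ therefore has at least $l/2$ factors $U^{i'}_{ii}\le p$. Hence

$$\sum_{i'\ne i}|u_{i'}|\le N4^lp^{l/2}u^+ .$$

By Lemma 3.1(a), these errors also sum to $O(Na_de^{-cd})$.

By symmetry among the cells, $\beta_l$ thus differs negligibly from

$$\sum_{j=0}^J[s^{l-j}\tau^j]\ln Ee^{V_\lambda(z)},$$

where $z$ is centered Gaussian with covariance $(sU^1+\tau G^1)/\lambda$.

We may take $z_1=(1-p)x$ and $z_m=-px+z'_m$ for $m\ge2$. Here $x=\sqrt s\,\gamma/\sigma$ and $z'=\sqrt{\tau/\lambda}\,g^{(N-1)}$ are independent. Substitution in (3.1) gives

$$V_\lambda(z)=\Omega(x)+V_{\lambda(1-y)}(z')-\lambda y|z'|^2/2 .$$

Average over $z'$ by Assertion 2, and then over $\gamma$. Modulo $\tau^{J+1}$, this gives $\ln Ee^{V_\lambda(z)}=\Psi_{N-1,\lambda}(\tau)+\ln F(s,\tau)$. The first term does not involve $s$, so the lemma follows. ∎

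**Proof of the Main Lemma.**

*Step 1: the remaining cells.* We show that, if $\varepsilon$ is small enough, $R$ is analytic and

$$R(x,\tau)=\exp\{-\tau(e^x-1)/2+o(1)\}\tag{3.9}$$

uniformly for $|x|\le x_{2d}$ and $|\tau|\le4\tau_d$.

Put $Y=e^{x_{2d}}-1$. Then $\tau_dY\le C(1+x_d)$ and $y=p(e^x-1)(1+O(pY))$. By (3.4), both $y$ and $y\tau$ tend to zero, and the first factor of $R$ has the form (3.9).

For $|\mu|\le2\lambda$ and $|\tau|\le8\tau_d$, formula (3.5) and Lemma 3.1(a) give

$$\frac{|\Psi^J_{N-1,\mu}(\tau)|}N\le\sum_{j=2}^J(C\tau_d)^j\beta_j^+\le\frac{C\tau_d^2}\lambda+\sum_{j=3}^JC^j(j/l)^{j/3}=O\Big(\frac{\tau_d^2}\lambda+\frac1d\Big).$$

We used $\beta_2^+\le C/\lambda$ and chose $\varepsilon$ so that $C\varepsilon^{1/3}\le1/2$.

The arguments of the two polynomials $\Psi^J$ in $R$ differ by $O(\lambda pY)$ in $\mu$ and by $O(pY\tau_d^2)$ in $\tau$. By Cauchy's estimate, their values differ by at most

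$$CY(1+\tau_d)\Big(\frac{\tau_d^2}\lambda+\frac1d\Big)\le\frac{Ce^{x_d}}d\Big(\frac{x_d^3}{q(x_d)}+1\Big)=o(1).$$

This proves (3.9). In particular, $|R|\le d^C$ on this domain.

*Step 2: removing the logarithm.* Put $A=a_d^{1/l}$, so that $e^{-1}\le A\tau_d\le1$. For $1\le i\le l$ and $|x|=x_{2i}$, (3.9) gives $|R|\le Ce^{2x_{2i}}\le Ci^2$. Cauchy's estimate and Assertion 4 yield

$$|f_i(\tau)|\le Ci^2(1+o(1))^ia_{2i}\le Ci^2(1+o(1))^iA^i(i/l)^{i/3},\tag{3.10}$$

uniformly in $i\le l$ and $|\tau|\le4\tau_d$.

Let $F_0=\sum_{i\le J}f_is^i$ and $F_1=F-F_0$. For small $\varepsilon$, (3.10) shows that $F_0=1+o(1)$ on $|s|,|\tau|\le4\tau_d$. Write

$$\ln F=\ln F_0+\Big(\frac F{F_0}-1\Big)+\sum_{m\ge2}\frac{(-1)^{m-1}}m\Big(\frac{F_1}{F_0}\Big)^m,$$

and consider the coefficient of $s^{l-j}$, where $j\le J$.

For $\ln F_0$ it is $O((eA/4)^{l-j})$. In the last sum, only the $f_i$ with $\varepsilon l<i<(1-\varepsilon)l$ can contribute. By (3.10), the polynomial formed from these terms is $O(e^{-cd})$ on $|s|=1/A$. Both coefficients are therefore $O(A^{l-j}e^{-cd})$.

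Extracting $[\tau^j]$ costs a factor $(4\tau_d)^{-j}\le A^j$. Thus $\ln F$ may be replaced by $F/F_0$ in Lemma 3.2.

*Step 3: reduction to one coefficient.* Expand

$$S(x,s,\tau)=\frac{R(x,\tau)}{F_0(s,\tau)}=\sum_{i,j\ge0}S_{ij}(x)s^i\tau^j .$$

For $|x|\le x_{2d}$ we have $|S_{ij}(x)|\le d^C(4\tau_d)^{-i-j}$. By Step 2, $\beta_l$ differs negligibly from the sum of

$$\sigma^{-2m}E\gamma^{2m}\cdot[x^{2m}]\,e^{\Omega(x)}S_{ij}(x),\qquad m=l-i-j,$$

over $j\le J$ and $i+j\le l$.

As in (3.10), each such term is at most $a_de^{o(d)}(e/4)^{i+j}$ in modulus. Terms with $i+j>J$ can therefore be added or removed with negligible error.

Under the weight $\gamma^{2m}$, the variable $\gamma^2$ is chi-square with $2m+1$ degrees of freedom. If $i+j\le J$, then $2m\ge5d/6$. Restricting $E\gamma^{2m}$ to the event $\gamma^2\ge d/2$ then has relative error $O(e^{-cd})$. Summing over all $i+j\le l$, we obtain

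$$\beta_l=E\Big[\Big(\frac\gamma\sigma\Big)^d[x^d]\,e^{\Omega(x)}S\Big(x,\frac{\sigma^2x^2}{\gamma^2},\frac{\sigma^2x^2}{\gamma^2}\Big);\ \gamma^2\ge\frac d2\Big]+O(a_de^{-cd}).\tag{3.11}$$

*Step 4: the saddle point.* Apply Cauchy's formula on $x=re^{\mathrm i\theta}$. Here $|\sigma^2x^2/\gamma^2|\le2^{5/3}\tau_d<4\tau_d$. Uniformly in $\gamma^2\ge d/2$, the factor $S$ in (3.11) is therefore $e^{-\psi(x)+o(1)}$, where

$$\psi(x)=\frac{\sigma^2x^2(e^x-1)}{2\gamma^2}.$$

We have $r=O(\ln d)$ and $D^2\Omega(r)\asymp d(1+r)$. On the circle,

$$|\psi|\le C(1+r),\qquad |D\psi|\le C(1+r)^2,\qquad |D^3\Omega|\le Cd(1+r)^2 .$$

By Taylor's formula, the arc $|\theta|\le d^{-2/5}$ contributes

$$(1+o(1))\,\frac{e^{\Omega(r)-\psi(r)}}{r^d\sqrt{2\pi D^2\Omega(r)}}.\tag{3.12}$$

By (A.2), the rest of the circle is of smaller order, except possibly for the arcs $|\theta\mp2\pi/3|\le d^{-2/5}$ when $r\le1$. Their contribution is $O(e^{-cdr})$ times (3.12). Passing to subsequences, we need only evaluate them when $dr$ is bounded. In that case, for $|\theta|\le d^{-2/5}$,

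$$\Omega(\omega x)=\Omega(x)+(\omega-1)\frac{\lambda r^4}{24}+o(1),\qquad \psi(\omega x)=\psi(x)+o(1).$$

Also $\lambda r^4/24=lr/6+o(1)$ and $\omega^{-d}=\omega^l$. The three arcs thus give the bracket in (3.3).

It remains to average over $\gamma$. Under the weight $\gamma^d$, we have $|\gamma^2-d|\le d^{2/3}$ outside an event of probability $O(e^{-cd^{1/3}})$. In that range $\psi(r)=\varphi(r)+o(1)$, by (3.4) and (A.1). The exceptional event does not matter, since $|\psi(r)|\le C\ln d$.

Finally, the factor before the bracket in (3.3) is at least $a_de^{-o(d)}$, so it absorbs the error in (3.11). This proves (3.3). For $\beta_l^0$, apply Steps 2–4 with $R=1$, $\sigma^2=\lambda$ and $\Omega=\lambda v$. ∎

**Proof of Theorem 2.1.** For real $l\in(0,k]$, let $r=r(l)\le x_{4k}$ solve $D\Omega(r)=2l$. Put

$$\nu=\frac{D^2\Omega(r)}{D\Omega(r)}\sim1+\frac{r(e^r-1)}{q(r)}\asymp1+r,$$

$$H(l)=\Omega(r)-l-l\ln\frac{\sigma^2r^2}2+k\ln k-(k-l)\ln(k-l),\qquad \Pi(l)=\frac{e^{-\varphi(r)}}{2\pi\sqrt{k(k-l+1)\nu}} .$$

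If $l\to\infty$ and $k-l\to\infty$, the Main Lemma and Stirling's formula show that $\binom{k-1}{l-1}\beta_l$ equals $\Pi(l)e^{H(l)}$ times the bracket in (3.3). It is $O(\Pi(l)e^{H(l)})$ uniformly in $2\le l\le k$; for bounded $l$ use Lemma 3.1(a).

Since $r'(l)=r/(l\nu)$,

$$H'(l)=\ln\frac{2(k-l)}{\sigma^2r^2},\qquad H''(l)=-\frac2{l\nu}-\frac1{k-l}.$$

At the maximum point $l_0$ we have $2k=D\Omega(r)+\sigma^2r^2=rK'(r)$. Hence $r(l_0)=x$ and

$$H(l_0)=K(x)-k+k\ln\frac{2k}{\sigma^2x^2}.$$

If $x\le1$, then $l_0\asymp(k^3/\lambda)^{1/2}$ and $k-l_0\asymp k$. If $x\ge1$, then $l_0\asymp k$ and $k-l_0\asymp\lambda x^2$. In both cases $l_0$ and $k-l_0$ tend to infinity, and $s=|H''(l_0)|^{-1/2}$ satisfies $s^2\asymp\min(l_0,k-l_0)$.

Write $l=l_0+us$. For bounded $u$,

$$r\sim x,\qquad r-x\to0,\qquad \Pi(l)\sim\Pi(l_0),\qquad H(l)=H(l_0)-u^2/2+o(1).$$

By concavity, $H(l)\le H(l_0)-c|u|$ for $|u|\ge1$.

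Both $l_0/l$ and $(k-l_0+1)/(k-l+1)$ are at most $C(1+u^2)$ for $2\le l\le k$. Since $lr'(l)\le C$ and $|\varphi(r)-r/2|\le1$, it follows that $\Pi(l)\le C(1+|u|)^C\Pi(l_0)$. Thus the terms with large $|u|$ make an arbitrarily small relative contribution.

For bounded $u$, the factor $e^{(\omega-1)lr/6}$ differs from its value at $l_0$ by $o(1)$. The terms containing $\omega^l$ therefore cancel to leading order in consecutive triples. We conclude that

$$\sum_{l=2}^k\binom{k-1}{l-1}\beta_l\sim\sqrt{2\pi}\,s\,\Pi(l_0)e^{H(l_0)}\sim\frac{e^{H(l_0)-\varphi(x)}}{\sqrt{2\pi k\,\big(\nu(l_0)+2(k-l_0)/l_0\big)}}.\tag{3.13}$$

Here $\nu(l_0)+2(k-l_0)/l_0\sim(e^x-1+xe^x)/q(x)$.

Moreover, $H(0+)=0$, so $H(l_0)=\int_0^{l_0}l\,|H''(l)|\,dl\ge cl_0/(1+x)$. As $x=O(\ln l_0)$, the expression (3.13) is of larger order than $1/k$. Now (3.2) and Stirling's formula give (2.1).

For $T_N$ the same proof gives (2.1) with $K=\lambda q$, $\sigma^2=\lambda$ and no term $\varphi$. To compare the two formulas, keep $\lambda$ and $k$ fixed. For $0\le t\le p$ put

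$$I(t)=\min_{z>0}\Big\{\frac\lambda t\ln\big(1+t(e^z-1)\big)-\lambda z-k\ln\big(\lambda(1-t)z^2\big)\Big\},$$

with the limiting interpretation at $t=0$. Writing $Y=e^z-1$, the minimizer satisfies

$$2k=\frac{\lambda(1-t)zY}{1+tY}.$$

Thus $z\le x$, $z\sim x$ and $z-x\to0$, uniformly in $t$. The square-root factors in the two formulas are therefore equivalent, and $\ln\rho_k=-\varphi(x)+I(p)-I(0)+o(1)$. Finally,

$$I'(t)=-\frac{\lambda Y^2}2+\frac k{1-t}+O(\lambda pY^3)=-\frac\lambda2Yq(z)+O(\lambda pY^3).$$

Since $pY^2/q(z)\le Cpe^z\to0$, integration proves (2.2). ∎

**Proof of Theorem 2.2.** In (iii) we have $x\sim\sqrt{2k/\lambda}\to0$ and $\varphi(x)\to1$, so the claim follows from (2.2).

In (ii), $x_{2k}\le1$ for large $N$, and hence $a_{2l}\le(4l/\lambda)^{l/3}$ for $l\le k$. Lemma 3.1(a) gives

$$k\binom{k-1}{l-1}\beta_l^+\le\frac{(Ck\lambda^{-1/3})^l\,l^{l/3}}{(l-1)!}.$$

After multiplying (3.2) by $2k$, we may therefore pass to the limit term by term.

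A diagram has at most $2l/3$ groups, with equality only if every group is a single cubic vertex. By (3.6), only these diagrams survive, and only when $b=f+1$. This last equality says that all dashed edges are bridges. Summing $(-1)^f$ over all sets of bridges leaves exactly the bridgeless graphs. For $\beta_l^0$, all connected cubic graphs remain. This proves (ii). The limit equals $1$ if $a=0$ and lies in $(0,1)$ otherwise.

Next let $k\ge2$ be fixed and let $\lambda$ converge to a finite limit. A partition $\pi$ of the $2k$ ends of $k$ edges defines a multigraph with $|\pi|$ vertices. By Assertion 1, $\lambda^k\mathcal C_k(T_N)/N$ is the sum of $\lambda^{|\pi|}$ over connected multigraphs with no vertex of degree one.

On the other hand, $\lambda\chi_N^2$ is a constant plus $\sum_{i\ne j}I_{ij}$, where $I_{ij}$ indicates that particles $i$ and $j$ share a cell. A product of such indicators has expectation $p^{\rm rk}$, where ${\rm rk}$ is the number of edges in a spanning forest of its graph.

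If the edges split into two non-empty sets whose ranks add, the two families of indicators are independent, and their joint cumulant vanishes. Otherwise the graph is *non-separable*, and the moment formula for the joint cumulant gives $p^{|\pi|-1}(1+O(p))$.

Thus $\lambda^k\mathcal C_k(\chi_N^2)/N$ is, up to $o(1)$, the preceding sum restricted to loopless non-separable multigraphs. This restriction keeps the graph with $k$ parallel edges and omits the graph with one vertex. Again $\lim\rho_k\in(0,1)$.

Finally, if $k^3/\lambda\to\infty$, then (2.2) gives $\limsup\rho_k\le1/e$. Every sequence with $2\le k=o(n)$ has a subsequence of one of these three kinds, so (i) follows. ∎

**Proof of Corollary 2.1.** By Theorem 2.2(i), the required condition is $\min(N^{1/2},n^{1/3})=O(\lambda^{1/3})$. Since $n/\lambda\to\infty$, this means $N^{3/2}=O(n/N)$. ∎

**Proof of Theorem 2.3.** The preceding proofs give positivity whenever $k=o(n)$. Arguing along subsequences, it remains to treat $cn\le k\le CnL$, where $L=\ln N$. Put $X=\chi_N^2-N+1$ and $m_i=EX^i/i!$, and define

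$$\Phi(u)=\max_{0<\alpha\le1}\alpha^2e^{-\alpha/u}=\begin{cases}(2u/e)^2,&u\le1/2,\\ e^{-1/u},&u\ge1/2.\end{cases}$$

*Step 1: moments.* Uniformly in any range $cn\le i\le CnL$, we claim that

$$EX^i\sim E|X|^i,\qquad \|X\|_i\sim nN\,\Phi\big(i/(nL)\big).\tag{3.14}$$

In such a range $\Phi(i/(nL))\ge cL^{-2}$. Also $X/(nN)=\sum_m(\eta_m/n)^2+O(1/N)$.

Let $Y$ be the fraction of particles lying in cells with $\eta_m>n/L^3$. Then

$$(\eta_1/n)^2\le\sum_m(\eta_m/n)^2\le Y^2+L^{-3}.$$

There are at most $L^3$ such cells. Uniformly for $\alpha\ge L^{-2}$, a union bound gives

$$P\{Y=\alpha\}\le N^{L^3}\Big(\frac{eL^3}{\alpha N}\Big)^{\alpha n}=e^{-\alpha nL(1+o(1))}.$$

As $Y$ takes at most $n+1$ values, this proves the upper estimate for $\|X\|_i$. The lower estimate follows from $P\{\eta_1\ge\alpha n\}\ge N^{-\lceil\alpha n\rceil}$. The first relation in (3.14) holds because $X\ge-N$ and $N=o(\|X\|_i)$.

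*Step 2: moments of smaller order.* Put $\kappa_N=k/(nL)$ and $B=N\kappa_N/L$, and fix a small $\epsilon>0$. By (3.14), there is $b\in(0,1)$, independent of $\epsilon$, such that for large $N$ and $\epsilon k<i\le k$,

$$\frac{\|X\|_i}i\ge\frac{bBi}k,\qquad \frac{bBi}k\le m_i^{1/i}\le\frac{Bi}{bk}.\tag{3.15}$$

Set $\delta=b^2/2$ and $T=1/(b\delta B)=O(L^2/N)$. Split $Ee^{tX}=Z_0+Z_1$, where $Z_0$ contains the terms of degree at most $\epsilon k$.

Let $i\le\epsilon k$. Considering separately $x_{2i}\le L/2$ and $x_{2i}>L/2$, we find for large $N$ that

$$q(x_{2i})\le4\epsilon\kappa_NN,\qquad 1/\tau_{2i}\le8\epsilon B .$$

For small $\epsilon$, (3.8) therefore gives $|\mathcal C_i(X)|T^i/i!\le N\min(CiT,1/2)^i$. The sum of these bounds over $i\ge2$ is $O(NT^2)=o(1)$. Since $EX=0$, exponentiation yields

$$\sum_{1\le i\le\epsilon k}|m_i|T^i=o(1).\tag{3.16}$$

Put $S_j=[t^k]Z_1^j\ge0$, so that $S_1=m_k$. Consider a product $m_{i_1}\cdots m_{i_j}$ occurring in $[t^{k-h}]Z_1^j$.

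If all its indices are at most $\delta k$, (3.15) bounds it by $T^h2^{-k}m_k$. If some index $i$ exceeds $\delta k$, Lyapunov's inequality and (3.15) give

$$m_i\le2m_{i+h}\Big(\frac{i+h}{\|X\|_{i+h}}\Big)^h\le2T^hm_{i+h}.$$

Consequently,

$$[t^{k-h}]Z_1^j\le T^h\big(2jS_j+k^j2^{-k}S_1\big).$$

Together with (3.16), this gives $[t^k](Z_1/Z_0)^j=S_j+o(S_j+S_1)$. Also $[t^k]\ln Z_0=o(T^{-k})=o(S_1)$. Expanding $\ln(Z_0+Z_1)$, we obtain

$$\frac{\mathcal C_k(\chi_N^2)}{k!}=\sum_{1\le j<1/\epsilon}\frac{(-1)^{j-1}}j\,S_j\,(1+o(1)).\tag{3.17}$$

*Step 3: the dominant term.* Suppose first that $\kappa_N\le1/2$. For $j\ge2$, (3.14) shows that each product in $S_j$ equals

$$m_k\,e^{o(k)}\prod_{s=1}^j(i_s/k)^{i_s}\le m_k(1-\epsilon)^ke^{o(k)}.$$

There are at most $k^j$ products, so $S_1$ dominates (3.17).

Now suppose $\kappa_N\to\kappa\ge1/2$. With $u_s=i_s/(nL)$, (3.14) gives

$$\prod_sm_{i_s}=\Big(\frac{eN}L\Big)^k\exp\Big\{nL\max_{0<\alpha_s\le1}\sum_s\Big(u_s\ln\frac{\alpha_s^2}{u_s}-\alpha_s\Big)+o(k)\Big\}.$$

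We maximize the sum over all finite families with $\sum u_s=\kappa$. For given $\alpha_s$, the best $u_s$ are proportional to $\alpha_s^2$. The resulting value is

$$\kappa\ln\Big(\kappa^{-1}\sum_s\alpha_s^2\Big)-\sum_s\alpha_s .$$

Write $\sum\alpha_s=h+\vartheta$, with $h$ an integer and $0\le\vartheta<1$. Then $\sum\alpha_s^2\le h+\vartheta^2$, with equality only if all but at most one of the $\alpha_s$ equal $1$. The function $\kappa\ln(h+\vartheta^2)-\vartheta$ is strictly convex on $[0,1]$ when $h\ge1$. It is strictly increasing on $(0,1]$ when $h=0$.

Hence the maximum is attained only when all $\alpha_s=1$ and their number $j$ maximizes $\kappa\ln j-j$. In that case $u_s=\kappa/j$. The integer $j$ is the unique maximizer precisely when $\theta_{j-1}<\kappa<\theta_j$.

Take $\epsilon<1/(2j)$, so that the maximizing family is admissible. The admissible families of any other size range over a compact set and give a strictly smaller maximum. Thus all other terms of (3.17) are exponentially smaller than $S_j$, and

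$$k!\,S_j=(jnN)^kN^{-jn}e^{o(k)}.$$

This proves (ii). Since $\theta_1=1/\ln2$ and $k!\,S_1=EX^k$, it also completes (i). ∎

**Proof of Corollary 2.2.** Apply Theorem 2.3(i), and then Theorem 2.3(ii) with $j=2$ and $\kappa$ arbitrarily close to $1/\ln2$. ∎

**Appendix.**

**Assertion 1** (Leonov and Shiryaev, 1959). Consider several products of random variables having all moments. Their joint cumulant is a sum over those partitions of the set of all factors that connect all the products. Each partition contributes the product of the joint cumulants of its blocks. For centered Gaussian factors, only pairings contribute.

**Assertion 2.** Let $g$ be standard Gaussian in a Euclidean space of dimension $m$, and let $F$ be a power series on that space. As formal series in $s$,

$$E\,e^{as|g|^2/2}F(\sqrt s\,g)=(1-as)^{-m/2}\,EF\big(\sqrt{s/(1-as)}\,g\big).$$

**Proof.** For a homogeneous polynomial $F$ and small $s$, this is a change of variables. Sum over the homogeneous parts. ∎

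**Assertion 3.** The function $x_d$ increases and $\tau_d$ decreases. Moreover,

$$x_{2d}\le2^{1/3}x_d,\qquad q(x_{2d})\le2q(x_d),\qquad \tau_d\le2\tau_{2d},\qquad \tau_d(e^{x_d}-1)\le x_d+2 .$$

For $d\ge1$ we have $e^{x_d}\asymp1+q(x_d)\le Cd$, and $e^{x_d}=o(d)$ as $d\to\infty$, uniformly in $\lambda\ge\lambda_0$. Finally, for $0<j\le d$,

$$a_j\le a_d^{j/d}(j/d)^{j/6},\qquad e^{-1}\le a_d^{2/d}\tau_d\le1 .$$

**Proof.** The first statements follow from the definitions, the monotonicity of $q(x)/x^2\ge1/2$, and the identity $q(x_d)/d=1/(\lambda x_d)$.

For the last two inequalities, note that $a_d=\tau_d^{-d/2}e^{\lambda v(x_d)-d/2}$ and $0\le\lambda v(x_d)\le d/3$. Also

$$d\,\frac\partial{\partial d}\Big(\frac{\ln a_d}d\Big)=\frac12-\frac{\lambda v(x_d)}d\ge\frac16 .$$

Integrating from $j$ to $d$ completes the proof. ∎

**Assertion 4.** Let $r>0$ and $p(1+r)e^r\to0$. For $0\le j\le3$,

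$$\max_{|x|=r}|D^j(\Omega-\lambda v)(x)|\le Cpe^r\lambda D^jv(r),\qquad D^jv(r)\asymp(1+r)^{j-1}rq(r).\tag{A.1}$$

With $d=D\Omega(r)$ and $|\theta|\le\pi$,

$$\Omega(r)-\mathrm{Re}\,\Omega(re^{\mathrm i\theta})\ge\begin{cases}cd\,(1-\cos3\theta+r\theta^2),&r\le1,\\ cd\min(r^{-2},\theta^2),&r\ge1.\end{cases}\tag{A.2}$$

**Proof.** Put $Y=e^x-1$. The coefficients of $\Omega/\lambda-v$ are dominated in modulus by those of

$$\Delta(x)=\frac p2(Y^2-x^2)+\sum_{m\ge3}\frac{p^{m-1}Y^m}m .$$

This series has non-negative coefficients and starts at $x^3$. We have $D^j\Delta(r)\le Cpr^3$ for $r\le1$, and $D^j\Delta(r)\le Cpr^je^{2r}$ for $r\ge1$. This gives (A.1).

For $U=\sum u_jx^j$ with $u_j\ge0$, put $\delta_U=\sum u_jr^j(1-\cos j\theta)$. The left side of (A.2) is at least $\lambda(\delta_v-\delta_\Delta)$.

Let $r\le1$. Since $2-\cos3\theta-\cos4\theta\ge c\theta^2$,

$$\delta_v\ge cr^3(1-\cos3\theta+r\theta^2),\qquad \delta_\Delta\le Cpr^3(1-\cos3\theta+r\theta^2).$$

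Let $r\ge1$. Then $\delta_v\ge cr^{-1}e^r\min(1,r^2\theta^2)$. For bounded $r$ this follows from the terms $j=3,4$. For large $r$ it follows from $\delta_v\ge e^r-e^{r\cos\theta}-2r^2\theta^2$. On the other hand,

$$\delta_\Delta\le Cpe^{2r}\min(1,r^2\theta^2)=o(\delta_v).$$

Since $d\sim\lambda rq(r)$, both cases of (A.2) follow. ∎
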